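# Chebyshev rate of a deterministic self-adaptive algorithm for affine split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-adaptive step size for the split feasibility problem contains a free sequence $\{\rho_n\}\subset(0,4)$. We prove that one deterministic sequence, fixed in advance, gives an asymptotic convergence factor of at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on every consistent affine problem with finite condition number $\kappa$, in any Hilbert space and from every starting point in the constraint set. This factor is optimal in the worst case. The sequence tends to $2$ and equals $2$ outside a set of density zero, although the constant sequence $2$ has worst-case factor $(\kappa-1)/(\kappa+1)$. No periodic sequence attains the optimal factor. The same sequence accelerates exact line search for smooth strongly convex functions whose Hessian is Hölder continuous near the minimizer. The results are asymptotic and assume exact arithmetic.

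**MSC:** 90C25; 47J25; 65F10

**Keywords:** split feasibility problem; self-adaptive step size; steepest descent; Chebyshev rate; strong convergence

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$
With $f(x)=\frac12\|(I-P_Q)Ax\|^2$, Byrne's CQ algorithm [2] reads
$$x_{n+1}=P_C\big(x_n-\tau_n\nabla f(x_n)\big).\tag{1.2}$$
Its original step sizes depend on $\|A\|$. López *et al.* [3] removed this dependence by taking
$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad 0<\rho_n<4.\tag{1.3}$$
He and Zhao [4] combined (1.3) with an anchor to obtain strong convergence. Tang and Chang [5] did so for a two-step scheme with firmly nonexpansive mappings. The analyses rest on a decrease of the squared error proportional to $\rho_n(4-\rho_n)$, which favors $\rho_n=2$. They leave open how much can be gained from the freedom to choose the whole sequence.

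We answer this question, as regards the asymptotic rate, for affine problems. Let $C$ and $Q$ be closed affine subspaces parallel to the linear subspaces $C_0$ and $Q_0$, and put $\tilde A=(I-P_{Q_0})AP_{C_0}$. We call (1.1) a *regular affine problem* if $\Gamma\ne\emptyset$ and $\tilde A$ is nonzero with closed range. Its *condition number* $\kappa$ is the ratio of the largest to the smallest nonzero spectral value of $\tilde A^*\tilde A$. We measure the gradient along $C$ and study
$$x_0\in C,\qquad x_{n+1}=P_C\big(x_n-\tau_n\nabla f(x_n)\big),\qquad \tau_n=\frac{\rho_nf(x_n)}{\|P_{C_0}\nabla f(x_n)\|^2},\tag{1.4}$$
with $x_{n+1}=x_n$ if $f(x_n)=0$. For $C=H_1$ this is exactly (1.2)–(1.3). No anchor is needed for strong convergence in this setting.

For $\rho_n\equiv2$, a change of variables turns (1.4) into Cauchy's steepest descent with exact line search. Its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$. Akaike [6] showed that this method settles into a zigzag between the two ends of the spectrum, and Pronzato, Wynn and Zhigljavsky [7] extended his theorem to Hilbert spaces. The optimal worst-case factor, attained by conjugate gradients, is
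$$q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Gradient steps alone attain $q(\kappa)$ when the ends of the spectrum are known, by Young's Chebyshev steps [8] or by steps whose reciprocals follow the arcsine law [9, 10]. Altschuler and Parrilo [11] extended the latter result to separable convex functions. Zhigljavsky, Pronzato and Bukina [12] estimate the ends of the spectrum during the run and place the steps accordingly. Closest to (1.4) is the relaxed Cauchy method, for which random relaxation [13] and constant under-relaxation (see [7, Remark 3] and [14]) were observed to break the zigzag and improve convergence.

The purpose of this paper is to show that a single predetermined sequence $\rho_n\to2$ attains $q(\kappa)$ for all regular affine problems at once. The method uses no randomness, no spectral bounds or estimates, and no earlier iterates. Its error never increases, and there are no exceptional starting points.

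The idea is to steer the zigzag. Its two reciprocal step sizes are symmetric about the midpoint of the spectrum, and small changes of $\rho_n$ move them slowly. We lead them through the Chebyshev nodes of the unknown spectral interval.

## 2 Preliminaries and lemmas

Consider a regular affine problem. Let $B$ be the restriction of $\tilde A^*\tilde A$ to $(\ker\tilde A)^\perp$, and put $e_n=x_n-P_\Gamma x_0$. Then $e_n\in(\ker\tilde A)^\perp$, $P_\Gamma x_n=P_\Gamma x_0$, and
$$e_{n+1}=e_n-\frac{\rho_n}{2}\,\frac{\langle Be_n,e_n\rangle}{\|Be_n\|^2}\,Be_n.\tag{2.1}$$
Expanding the square gives
$$\|e_{n+1}\|^2=\|e_n\|^2-\rho_n(4-\rho_n)\frac{f(x_n)^2}{\|Be_n\|^2}\le\|e_n\|^2.\tag{2.2}$$
Scaling $B$ does not change (2.1). We therefore assume that its spectrum lies in $[1,\kappa]\subset[1,K]$, where $K\ge2$ is fixed. The vector $r_n=B^{1/2}e_n$ satisfies $\|e_n\|\le\|r_n\|\le\sqrt K\|e_n\|$.

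Following [6, 7], let $\nu_n$ be the spectral probability measure of $B$ at $r_n/\|r_n\|$. Denote its mean by $m_n$ and its variance by $D_n$, and write
$$\rho_n=\frac2{1-\delta_n},\qquad t_n=\frac1{\tau_n}=(1-\delta_n)m_n,\qquad Z_n=D_n+\delta_n^2m_n^2.$$
Then $\|r_{n+1}\|=\|r_n\|\sqrt{Z_n}/t_n$ and, if $Z_n>0$,
$$\nu_{n+1}=S_{\delta_n}\nu_n:=\frac{(\lambda-t_n)^2}{Z_n}\,\nu_n.\tag{2.3}$$
A step with $\delta_n=0$ is called *exact*. A *word* $W$ is a list of four values of $\delta$, and $S_W$ applies the four steps in order. All measures in this section are probability measures on $[1,K]$.

The first lemma collects standard facts on two-point Gauss quadrature. Its last assertion is Akaike's monotonicity of the variance.

**Lemma 2.1** [6, 15] *Let $\nu$ have mean $m$ and variance $D=D(\nu)>0$, and let $\hat m$ be the mean of $S_0\nu$. The polynomial*
$$\Pi(\lambda)=(\lambda-m)(\lambda-\hat m)-D=(\lambda-a)(\lambda-b)$$
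*is orthogonal in $L^2(\nu)$ to the affine functions. Its zeros $a<m<b$, called the nodes of $\nu$, lie in the convex hull of the support, and*
$$a+b=m+\hat m,\qquad (b-a)^2=(m-\hat m)^2+4D,\qquad (m-a)(b-m)=D.$$
*Let $\nu^G$ be the measure on $\{a,b\}$ with mean $m$, and put $h=\int\Pi^2\,d\nu$. Then, for every polynomial $F$,*
$$\Big|\int F\,d\nu-\int F\,d\nu^G\Big|\le\frac h{24}\max_{[1,K]}|F^{(4)}|.$$
*Moreover, $D(S_0\nu)=D^{-1}\int(\Pi+D)^2\,d\nu=D+h/D$.*

**Lemma 2.2** *Let $S_\delta\nu$ be defined, with mean $m'$ and variance $D'$. Then $D'\ge D+2\delta m(m-m')$, or equivalently*
$$D'+\delta m'^2\ge D+\delta m^2+\delta(m-m')^2.\tag{2.4}$$

*Proof* If $D=0$, then $S_\delta\nu=\nu$. Otherwise consider the unit vector $u=(\lambda-t)/\sqrt Z$ in $L^2(\nu)$. The function $(\lambda-m')u$ is orthogonal to $u$ and has norm $\sqrt{D'}$. Its inner product with $1$ is $(D+\delta m(m-m'))/\sqrt Z$. The component of $1$ orthogonal to $u$ has norm $\sqrt{D/Z}$. The Cauchy–Schwarz inequality gives $DD'\ge(D+\delta m(m-m'))^2$, and the claim follows. □

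In particular, one step lowers the variance by at most $2K^2|\delta|$. This has a consequence that we call *smooth dependence*. Suppose that $D(\nu)\ge d>0$ and that the entries of a word are at most $d/(16K^2)$ in modulus. The quantities $m_k,D_k,t_k,Z_k$ along the word are obtained from its entries and the first ten moments of $\nu$ by arithmetic operations, and the only divisions are by numbers $Z_k\ge d/2$. Their derivatives of any fixed order are therefore bounded in terms of $K$ and $d$.

**Lemma 2.3** *For every $d>0$ there is $\varepsilon_0>0$ such that $D(S_W\nu)\ge D(S_W\nu^G)$ whenever $D(\nu)\ge d$ and the entries of $W$ are at most $\varepsilon_0$ in modulus.*

*Proof* Put $\Phi(\nu,W)=D(S_W\nu)$. All measures on the segment from $\nu^G$ to $\nu$ have variance $D$, and the first ten moments of its endpoints differ by $O(h)$. The bound on the mixed second derivatives of $\Phi$ gives
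$$\Phi(\nu,W)-\Phi(\nu^G,W)=\Phi(\nu,0)-\Phi(\nu^G,0)+O(\varepsilon_0h).$$
By Lemma 2.1, $\Phi(\nu,0)\ge D+h/K^2$ and $\Phi(\nu^G,0)=D$. The right side is thus nonnegative for small $\varepsilon_0$. □

The next lemma shows that, apart from a small proportion of the time, the nodes only move outward.

**Lemma 2.4** *Fix $d>0$. Let $\nu_0,\dots,\nu_{2P}$ satisfy (2.3) with $D_n\ge d$ and $|\delta_n|\le\varepsilon$. Let $a_n,b_n,h_n,\Pi_n$ be as in Lemma 2.1. For even $n$, let $\alpha_n=\min a_k$ and $\beta_n=\max b_k$, both taken over even $k\le n$. Then*
$$\frac1P\sum_{n<2P,\ n\text{ even}}\big(h_n+(a_n-\alpha_n)+(\beta_n-b_n)\big)\to0$$
*as $\varepsilon\to0$ and $P\to\infty$, uniformly over all such sequences.*

*Proof* Implied constants depend on $K$ and $d$. Smooth dependence gives
$$m_{n+1}=\hat m_n+O(\varepsilon),\qquad D_{n+1}=D_n+h_n/D_n+O(\varepsilon).$$
Summing the second relation yields $\sum h_n=O(1+\varepsilon P)$. We also obtain $\nu_{n+2}=G_n^2\nu_n$, where
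$$G_n(\lambda)=\frac{(\lambda-t_n)(\lambda-t_{n+1})}{\sqrt{Z_nZ_{n+1}}}=\frac{D_n+\Pi_n(\lambda)+O(\varepsilon)}{\sqrt{D_n^2+h_n+O(\varepsilon)}}.\tag{2.5}$$

Fix a small $\omega>0$. Divide the even indices into consecutive groups: after a group starts at $k$, the next starts at the first even $n>k$ with $b_n>b_k+\omega$. There are at most $1+K/\omega$ groups, and $\beta_n\le b_k+\omega$ in the group starting at $k$.

For this group put $E=[b_k-\omega,K]$. By orthogonality, the probability measure proportional to $(\lambda-a_k)^2\nu_k$ has mean $b_k$, so it gives $E$ mass at least $\omega/K$. Its density with respect to $\nu_k$ is at most $K^2/d$. Hence $\nu_k(E)\ge\omega d/K^3$.

For $n$ in the group and $\lambda\in E$, convexity gives
$$\Pi_n(\lambda)\ge(b_n-a_n)(\lambda-b_n)\ge(b_n-a_n)(\beta_n-b_n-2\omega).$$
Since $(b_n-a_n)/D_n\ge1/K$, it follows from (2.5) that
$$\log G_n(\lambda)\ge\frac{\beta_n-b_n}{2K}-O(\omega+\varepsilon+h_n).$$
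The mass of $E$ never exceeds $1$. Summing within each group, and then over the groups, we get
$$\sum(\beta_n-b_n)=O\Big((\omega+\varepsilon)P+\frac1\omega\log\frac{K^3}{\omega d}\Big).$$
Divide by $P$, pass to the limit, and then let $\omega\to0$. The argument for $a_n-\alpha_n$ is symmetric. □

We now turn to measures on two points $c\pm R$, where $c>R>0$. Write their masses as $(1\pm z)/2$ with $|z|<1$, and put $y=c/R$. Then $m=c+Rz$ and $D=R^2(1-z^2)$. By (2.3), one step replaces $z$ with
$$F_\delta(z,y)=-z+\frac{2s(1-z^2)+2zs^2}{1-z^2+s^2},\qquad s=\delta(y+z).\tag{2.6}$$
For $\gamma\ge1$ and small $\varepsilon>0$, define the words
$$W_0=(0,0,0,0),\qquad W_1=\big(\varepsilon,\,0,\,-\varepsilon+2(\gamma-1)\varepsilon^2,\,0\big),\qquad W_2=(\varepsilon^2,\varepsilon^2,0,0).$$
The word $W_0$ fixes $z$. The word $W_1$ pushes $z$ toward $-1$, while its oscillating entries create a barrier that keeps $z$ from reaching $-1$. Such use of a fast oscillation is familiar from vibrational control [16]. The word $W_2$ shrinks $z$ at a rate independent of $y$.

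**Lemma 2.5** *Put*
$$\psi(z,y)=\frac{z(y+z)}{1-z^2},\qquad X_1=-(y+z)(\gamma+\psi),\qquad X_2=-z.$$

(i) *For $j=1,2$, the word $W_j$ maps $z$ to $z+4\varepsilon^2X_j(z,y)+O(\varepsilon^3)$, uniformly for bounded $y$ and for $z$ in compact subsets of $(-1,1)$.*

(ii) *$-2zX_j/(1-z^2)\ge-\gamma^2/2$ for $j=1,2$.*

(iii) *Let $Y\subset(1,\infty)$ be compact and $0<\xi<1/2$. There are $\gamma\ge1$ and $\theta\in(0,\xi)$ such that, for all $y\in Y$, the interval $[-1+\theta,1/2]$ is forward invariant under both flows $\dot z=X_j(z,y)$, and the flow of $X_1$ maps it into $[-1+\theta,-1+\xi]$ in time $2/\xi$.*

*Proof* (i) By (2.6), a step $\delta$ followed by an exact step replaces $y+z$ with
$$(1-2\delta)(y+z)-2\delta^2(y+z)\psi+O(\delta^3).$$
Apply this twice and use
$$(1-2\varepsilon)\big(1+2\varepsilon-4(\gamma-1)\varepsilon^2\big)=1-4\gamma\varepsilon^2+O(\varepsilon^3).$$
This proves the claim for $W_1$. The word $W_2$ gives $z-2\varepsilon^2(y+z)+2\varepsilon^2(y-z)+O(\varepsilon^4)$.

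(ii) The expression equals $2\psi(\gamma+\psi)$ for $j=1$ and is nonnegative for $j=2$.

(iii) The function
$$\psi=-1+\frac{y+1}{2(1-z)}-\frac{y-1}{2(1+z)}$$
increases in $z$ and tends to $-\infty$ as $z\to-1$, uniformly on $Y$. Choose $\gamma\ge1$ with $\gamma+\psi(-1+\xi,y)\ge1$ on $Y$. Then choose $\theta<\xi$ with $\gamma+\psi(-1+\theta,y)<0$ on $Y$. We have $X_1>0$ at $-1+\theta$ and $X_1\le-\xi$ on $[-1+\xi,1/2]$, which proves the assertions for $X_1$. Invariance under $X_2$ is clear. □

Let $T_n$ denote the Chebyshev polynomial of degree $n$. Recall that, for $\kappa>1$,
$$T_n\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q(\kappa)^n+q(\kappa)^{-n}}2.\tag{2.7}$$

**Lemma 2.6** *Let $\zeta_1<\dots<\zeta_N$ be the positive zeros of $T_{2N}$, and put $\varphi_i(u)=|u^2-\zeta_i^2|/(1-\zeta_i^2)$. Then $\prod_{i\le k}\varphi_i(u)\le1$ for $|u|\le1$ and $0\le k\le N$.*

*Proof* We have $\varphi_i(u)\le1$ exactly when $2\zeta_i^2\le1+u^2$. The partial products are therefore first nonincreasing and then nondecreasing. The first is $1$ and the last is $|T_{2N}(u)|\le1$. □

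## 3 Main results

**Theorem 3.1**

(i) *Let $K\ge2$ and $0<\eta<1/2$. There is a finite list $\rho_0,\dots,\rho_{n-1}$ in $(2-\eta,2+\eta)$, with $n\ge1$ and at most $\eta n$ entries different from $2$, such that (1.4) satisfies*
$$\|x_n-P_\Gamma x_0\|\le\big(q(\kappa)+\eta\big)^n\|x_0-P_\Gamma x_0\|$$
*for every regular affine problem with condition number $\kappa\le K$ and every $x_0\in C$.*

(ii) *There is a sequence $\{\rho_n\}\subset(0,4)$, tending to $2$ and equal to $2$ outside a set of density zero, with the following property. For every $\kappa\ge1$ and $q'>q(\kappa)$, there is a constant $M(\kappa,q')$ such that (1.4) satisfies*
$$\|x_n-P_\Gamma x_0\|\le M(\kappa,q')\,(q')^n\,\|x_0-P_\Gamma x_0\|,\qquad n\ge0,$$
*for every regular affine problem with condition number at most $\kappa$ and every $x_0\in C$.*

*Proof* (i) We choose constants in the following order.

(a) Put $R_0=\eta/8$ and $Y=[(K+1)/(K-1),\,K/R_0]$. Take an integer $N\ge1/\eta$ such that
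$$(4x^{2N})^{1/(2N+2)}\le x+\eta/4,\qquad 0\le x\le1.\tag{3.1}$$
Put $\chi=(1+\zeta_N)/2<1$. By Lemma 2.6 there is $\sigma>0$ with
$$\prod_{i\le k}\big(\varphi_i(u)+\sigma\big)\le\chi^{-1/2},\qquad |u|\le1,\quad 0\le k\le N.\tag{3.2}$$

(b) Take $0<\xi<(\chi-\zeta_N)/3$ so small that $|z+\zeta_i|\le2\xi$, $|u|\le1$ and $y\in Y$ imply
$$\frac{|u^2-z^2|}{1-z^2}\le\varphi_i(u)+\frac\sigma2,\qquad \frac{1-z^2}{y^2-z^2}\le2^{1/(2N)}\frac{1-\zeta_i^2}{y^2-\zeta_i^2}.\tag{3.3}$$
Take $\gamma$ and $\theta$ from Lemma 2.5(iii), and put $\Lambda=\sum_{i=1}^N\big(2/\xi+\log(1/\zeta_i)\big)$.

(c) Take $w>0$ sufficiently small in terms of $K$ and the constants in (a) and (b).

(d) Take an integer $J>1+K/w$ such that $x^{1-(1+K/w)/J}\le x+\eta/2$ on $[0,1]$. Define $d_*$ and $d_0$ by
$$2\sqrt{d_*}=\eta^{J(N+2)},\qquad d_0=\tfrac12d_*e^{-\gamma^2\Lambda}.$$

(e) Finally, take $\varepsilon>0$ sufficiently small, and put $\ell=\lceil\varepsilon^{-3}\rceil$.

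In this proof, $M$ and the constants in $O(\cdot)$ depend only on $K$ and the constants in (a) and (b). In particular, they do not depend on $w$, $J$ or $d_0$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with (a)–(d) fixed. All estimates are uniform in the problem and in $x_0$.

A *block* of values of $\delta$ begins with an *opening stage* of $4\ell$ entries equal to $\varepsilon$. This is followed, for $i=1,\dots,N$ in turn, by

- $\lfloor(2/\xi)/(4\varepsilon^2)\rfloor$ copies of $W_1$;
- $\lfloor\log(1/\zeta_i)/(4\varepsilon^2)\rfloor$ copies of $W_2$;
- $\ell$ copies of $W_0$, called the $i$th *run*.

The copies of $W_1$ and $W_2$ occupy at most $\Lambda\varepsilon^{-2}=o(\ell)$ steps, so a block has length $L=4(N+1)\ell+o(\ell)$. Our list consists of $J$ blocks. All its entries satisfy $|\delta_n|\le\varepsilon$, and the proportion of nonzero entries is $1/(N+1)+o(1)\le\eta$.

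Write $q=q(\kappa)$. We must prove that
$$\|e_{JL}\|\le(q+\eta)^{JL}\|e_0\|.\tag{3.4}$$
We may assume $e_{JL}\ne0$, so that all the measures are defined. There are two cases.

**Case 1:** the variance is less than $d_*$ at the end of some opening stage.

By (2.4), $D_n\le d_*+\varepsilon K^2$ throughout that stage. Each of its steps therefore multiplies $\|r_n\|$ by at most $2\sqrt{d_*}$. Using (2.2) for the other steps, we obtain
$$\|e_{JL}\|\le\sqrt K\,\eta^{4J(N+2)\ell}\|e_0\|\le\eta^{JL}\|e_0\|.$$

**Case 2:** the variance is at least $d_*$ at the end of every opening stage.

*Step 1. The variance stays above $d_0$.* Suppose that $D_n\ge d_0$ at the start of a copy of $W_1$ or $W_2$. Lemma 2.3, followed by Lemma 2.5(i) and (ii) for $\nu_n^G$, gives
$$\log(D_{n+4}/D_n)\ge-2\gamma^2\varepsilon^2+o(\varepsilon^2)\ge-4\gamma^2\varepsilon^2.$$
A block has at most $\Lambda/(4\varepsilon^2)$ such words, and $W_0$ does not lower the variance. By induction, $D_n\ge2d_0$ at every word boundary from the end of an opening stage to the end of its block. Within a word, and during the next opening stage, the variance falls by at most $O(\varepsilon)$, by Lemma 2.2. Hence
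$$D_n\ge d_0,\qquad L\le n\le JL.\tag{3.5}$$

*Step 2. Reduction to one block.* Apply Lemma 2.4 to $\nu_L,\dots,\nu_{JL}$, forming $\alpha_n$ and $\beta_n$ from time $L$ on. This gives
$$\sum_{L\le n<JL,\ n\text{ even}}\big(h_n+(a_n-\alpha_n)+(\beta_n-b_n)\big)=o(\ell).\tag{3.6}$$
Call a block other than the first *quiet* if $\beta_n-\alpha_n$ grows by at most $w$ across it. At least $J-1-K/w$ blocks are quiet. By (2.2) and the choice of $J$, (3.4) will follow once we show that
$$\text{a quiet block multiplies }\|e_n\|\text{ by at most }(q+\eta/2)^L.\tag{3.7}$$

Fix a quiet block, and let $a$ and $b$ be the values of $\alpha_n$ and $\beta_n$ at its end. Put $c=(a+b)/2$, $R=(b-a)/2$ and $y=c/R$. At every even time of the block, including its end,
$$1\le a\le a_n<b_n\le b\le\kappa.\tag{3.8}$$

If $R<R_0$, then $D_n\le R_0^2$ at even times, and $D_n\le R_0^2+O(\varepsilon)$ at odd times by Lemma 2.2. Each step then multiplies $\|r_n\|$ by at most $2R_0=\eta/4$, and (3.7) follows. From now on we assume $R\ge R_0$, so that $y\in Y$. Set
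$$E_-=[1,a+2w],\qquad U=(a+2w,b-2w),\qquad E_+=[b-2w,K],$$
and let $U_0=[c-\chi R,c+\chi R]$. For small $w$ we have $U_0\subset U$.

*Step 3. The opening stage suppresses the interior.* Summing (2.4) over the opening stage gives $\sum(m_n-m_{n+1})^2=O(1/\varepsilon)=o(\ell)$. Together with (3.6), this shows that all but $o(\ell)$ of its $2\ell$ even indices satisfy
$$h_n=o(1),\qquad m_n-\hat m_n=o(1),\qquad a_n\le a+w+o(1),\qquad b_n\ge b-w-o(1).$$
For these indices, Lemma 2.1 and (2.5) yield
$$D_n\ge(R-w)^2-o(1),\qquad G_n(\lambda)=\Big(\frac{2\lambda-a_n-b_n}{b_n-a_n}\Big)^2+o(1).$$
Thus $|G_n|\le1-w/K$ on $U$, and $|G_n|\le\chi^2+O(w)\le\chi$ on $U_0$. At the exceptional indices, $|G_n|\le K^2/d_0$ by (3.5). If $n_0$ denotes the end of the opening stage, then
$$\nu_{n_0}(U)\le(1-w/K)^{4\ell}e^{o(\ell)},\qquad \nu_{n_0}(U_0)\le\chi^{4\ell}e^{o(\ell)}.\tag{3.9}$$
Moreover, $D_{n_0}\ge(R-w)^2-o(1)$ by (2.4). Lemma 2.1 and (3.8) give $D_{n_0}\le R^2-(m_{n_0}-c)^2$. Hence
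$$m_{n_0}=c+O(\sqrt w).\tag{3.10}$$

*Step 4. The zigzag follows the Chebyshev nodes.* Put
$$p_n^\pm=\nu_n(E_\pm),\qquad z_n=\frac{p_n^+-p_n^-}{p_n^++p_n^-}.$$
We prove by induction that, at every word boundary from $n_0$ to the end of the block,
$$\nu_n(U)\le\ell^{-2},\qquad |z_n|\le1-\theta/2.\tag{3.11}$$

The first inequality also controls the mass outside $[a,b]$. Indeed, Gauss quadrature is exact for quadratics, so (3.8) gives $\int(\lambda-a)(\lambda-b)\,d\nu_n\le0$. If $\nu_n(U)\le\ell^{-2}$, the negative part of the integrand has integral $O(w)$, and hence so does the positive part. Since $|(\lambda-a)(\lambda-b)|\ge R\operatorname{dist}(\lambda,\{a,b\})$, we obtain
$$\int\operatorname{dist}(\lambda,\{a,b\})\,d\nu_n=O(w).\tag{3.12}$$

At $n_0$, the first inequality of (3.11) follows from (3.9). Then (3.12) gives $m_{n_0}=c+Rz_{n_0}+O(w)$, and (3.10) gives $|z_{n_0}|\le1/2$. This starts the induction.

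Suppose that (3.11) holds at all word boundaries up to $n$, and consider the word starting at $n$. By (3.12), the first ten moments of $\nu_n$ are within $O(w)$ of those of the measure on $\{a,b\}$ with coordinate $z_n$. That measure has variance at least $R_0^2\theta/2$. Smooth dependence gives, for $n\le k<n+4$,
$$t_k=c+(-1)^{k-n}Rz_n+O(w),\qquad Z_k=R^2(1-z_n^2)+O(w).\tag{3.13}$$
In particular, $t_k$ lies between $E_-$ and $E_+$, at distance at least $R_0\theta/4$ from both. The density in (2.3) is therefore at most $M$ everywhere and at least $1/M$ on $E_\pm$.

Let $u_k^\pm$ and $v_k^\pm$ be the mean and variance of $\nu_k$ conditioned on $E_\pm$. For $n\le k\le n+4$, the density bounds imply
$$p_k^\pm\ge1/M,\qquad \nu_k(U)=O(\ell^{-2}),\qquad u_k^-=a+O(w),\qquad u_k^+=b+O(w).\tag{3.14}$$

We need the conditional variances to be small in sum over the whole block. For this we use the covariance identity for a reweighted mean, known in selection theory as Price's equation [17]. If $\lambda,\lambda'$ are independent with law $\nu_k(\cdot\mid E_+)$, then
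$$u_{k+1}^+-u_k^+=\frac{\mathbb E\big[(\lambda-\lambda')^2(\lambda+\lambda'-2t_k)\big]}{2\,\mathbb E(\lambda-t_k)^2}\ge\frac{v_k^+}M.$$
Likewise $u_k^--u_{k+1}^-\ge v_k^-/M$. Put
$$\Delta_n=(u_{n+4}^+-u_n^+)+(u_n^--u_{n+4}^-)\ge0.$$
In the four steps of the word, the conditional variances and the displacements of the conditional means are $O(\Delta_n)$. The sum of the $\Delta$'s over all words so far telescopes, and it is $O(w)$ by (3.14).

By (2.3),
$$\frac{p_{k+1}^+}{p_{k+1}^-}=\frac{p_k^+}{p_k^-}\cdot\frac{(u_k^+-t_k)^2+v_k^+}{(u_k^--t_k)^2+v_k^-},$$
where
$$t_k=(1-\delta_k)\Big(\frac{1+z_k}2u_k^++\frac{1-z_k}2u_k^-\Big)+O(\ell^{-2}).$$
Put $y_n=(u_n^++u_n^-)/(u_n^+-u_n^-)=y+O(w)$. Comparison with the two-point recursion gives
$$z_{k+1}=F_{\delta_k}(z_k,y_n)+O(\Delta_n+\ell^{-2}).$$
By Lemma 2.5(i), it follows that
$$z_{n+4}-z_n=\begin{cases}O(\Delta_n+\ell^{-2})&\text{for }W_0,\\[2pt] 4\varepsilon^2X_j(z_n,y)+O(\varepsilon^2w+\varepsilon^3+\Delta_n+\ell^{-2})&\text{for }W_j,\ j=1,2.\end{cases}\tag{3.15}$$

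The error terms in (3.15), summed over all words so far, are $O(w)$. The fields $X_j$ have Lipschitz constant at most $M$ on $|z|\le1-\theta/2$, and the time increments $4\varepsilon^2$ add up to at most $\Lambda$. By the discrete Gronwall inequality, the values of $z$ at word boundaries up to $n+4$ are within $O(w)$ of the following trajectory. It starts at $z_{n_0}$ and, for each $i$ in turn, follows $X_1$ for time $2/\xi$, follows $X_2$ for time $\log(1/\zeta_i)$, and rests during the $i$th run.

By Lemma 2.5(iii), this trajectory stays in $[-1+\theta,1/2]$ and rests within $\xi$ of $-\zeta_i$. For small $w$ we conclude that $|z_{n+4}|\le1-\theta/2$, and that
$$|z_k+\zeta_i|\le2\xi\quad\text{at word boundaries }k\le n+4\text{ in the }i\text{th run}.\tag{3.16}$$

It remains to bound $\nu_{n+4}(U)$. Consider first $\lambda=c+Ru\in U_0$. By (3.3), (3.13) and (3.16), each pair of steps in the $i$th run has $|G_k(\lambda)|\le\varphi_i(u)+\sigma$. A complete run has $2\ell$ pairs. During an incomplete run, the product of these bounds lies between its values at the two ends of that run. By (3.2), all run steps so far therefore multiply the density on $U_0$ by at most $\chi^{-2\ell}$. The other steps after $n_0$ contribute $M^{o(\ell)}$. From (3.9),
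$$\nu_{n+4}(U_0)\le\chi^{2\ell}e^{o(\ell)}.$$

Next let $U_+=(c+\chi R,\,b-2w)$. In every run, $t_k\le c+R(\zeta_N+2\xi)+O(w)<c+\chi R$. Hence $(\lambda-t_k)^2$ is smaller at every point of $U_+$ than at every point of $E_+$, and the ratio $\nu_k(U_+)/\nu_k(E_+)$ does not increase. Each of the other $o(\ell)$ steps multiplies this ratio by at most $M$. Thus
$$\nu_{n+4}(U_+)\le(1-w/K)^{4\ell}e^{o(\ell)}.$$
The same argument applies to $(a+2w,\,c-\chi R)$. The three bounds are exponentially small in $\ell$, so $\nu_{n+4}(U)\le\ell^{-2}$ for small $\varepsilon$. This completes the induction.

*Step 5. The contraction.* By (3.3), (3.13) and (3.16), a pair of steps in the $i$th run multiplies $\|r_k\|$ by
$$\frac{\sqrt{Z_kZ_{k+1}}}{t_kt_{k+1}}=\frac{1-z_n^2}{y^2-z_n^2}+O(w)\le2^{1/N}\frac{1-\zeta_i^2}{y^2-\zeta_i^2},$$
where $n$ is the start of the word containing the pair. The product of the right sides over $i$ is $2/T_{2N}(y)$. Since $y\ge(\kappa+1)/(\kappa-1)$ by (3.8), this is at most $4q^{2N}$ by (2.7).

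Passing from $r_k$ to $e_k$ costs a factor $\sqrt K$ in each run, and (2.2) covers the steps outside the runs. By (3.1), the block multiplies $\|e_k\|$ by at most
$$K^{N/2}(4q^{2N})^{2\ell}\le K^{N/2}(q+\eta/4)^{4(N+1)\ell}\le(q+\eta/2)^L$$
for small $\varepsilon$, uniformly in $q\in[0,1]$. This proves (3.7), and hence (i).

(ii) For $j\ge3$, let $\mathcal L_j$ be the list from (i) with $K=j$ and $\eta=1/j$, and let $n_j$ be its length. Form $\{\rho_n\}$ by writing $jn_{j+1}$ copies of $\mathcal L_j$ for $j=3,4,\dots$ in turn.

Every copy of $\mathcal L_{j+1}$ starts at an index at least $jn_{j+1}$. The copy containing the index $n$ therefore has length $o(n)$ as $n\to\infty$. It follows that $\rho_n\to2$ and that $\{n:\rho_n\ne2\}$ has density zero.

Let $q(\kappa)<q'<1$, and choose $j\ge\max\{3,\kappa\}$ with $q(\kappa)+1/j<q'$. All but $o(n)$ of the first $n$ indices belong to complete copies of lists $\mathcal L_i$ with $i\ge j$. By (i) and (2.2),
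$$\|e_n\|\le\big(q(\kappa)+1/j\big)^{n-o(n)}\|e_0\|,$$
where the term $o(n)$ depends neither on the problem nor on $x_0$. This proves (ii). □

We next show that the factor $q(\kappa)$ cannot be lowered and that the sequence cannot be periodic. The first assertion is the classical Chebyshev lower bound, included for completeness.

**Theorem 3.2** *Let $\kappa>1$.*

(i) *There are a regular affine problem with condition number $\kappa$ and a point $x_0\notin\Gamma$ such that (1.2), with any step sizes, satisfies $\|e_n\|\ge(2n+1)^{-1/2}q(\kappa)^n\|e_0\|$.*

(ii) *Let $\{\rho_n\}\subset(0,4)$ have period $P$. There are a finite-dimensional regular affine problem with condition number at most $\kappa$ and a starting point for which (1.4) satisfies*
$$\lim_{n\to\infty}\|e_n\|^{1/n}\ge T_P\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1/P}.$$
*The right side is greater than $q(\kappa)$ and at least $e^{-2P/(\kappa-1)}$.*

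*Proof* In both parts we take $C=H_1=H_2=L^2(\nu)$ for a probability measure $\nu$ on $[1,\kappa]$, let $Q=\{0\}$, and let $A$ be multiplication by $\sqrt\lambda$. Put $y=(\kappa+1)/(\kappa-1)$.

(i) Let $\nu$ be the arcsine measure and $x_0=1$. Then $x_n$ is a polynomial of degree at most $n$ with value $1$ at $0$. Expand it in the orthonormal Chebyshev basis. The Cauchy–Schwarz inequality gives
$$1\le\|x_n\|^2\Big(1+2\sum_{k=1}^nT_k(y)^2\Big)\le(2n+1)\,q(\kappa)^{-2n}\|x_n\|^2.$$

(ii) Take $x_0=\lambda^{-1/2}$, so that $\nu_0=\nu$. Assume first that no $\rho_n$ equals $2$. Then $Z_n\ge\delta_n^2>0$, and the polynomial $\Psi_\nu(\lambda)=\prod_{n<P}(1-\lambda/t_n)$ depends continuously on $\nu$ in the weak topology.

Assign to $\nu$ the set of probability measures supported on the maximizers of $|\Psi_\nu|$ in $[1,\kappa]$. This correspondence has nonempty compact convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [18], such a correspondence on a compact convex subset of a locally convex space has a fixed point $\nu$. Its support is finite, and $|\Psi_\nu|$ is constant there, with value
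$$\vartheta=\max_{[1,\kappa]}|\Psi_\nu|\ge1/T_P(y)$$
by the extremal property of $T_P$. Hence $\nu_P=\nu_0$ and $\|e_{kP}\|=\vartheta^k\|e_0\|$. Together with (2.2), this gives the limit.

In general, approximate the period by periods with no entry equal to $2$. Pass to a subsequence along which the fixed measures and the numbers $t_0,\dots,t_{P-1}$ converge. The limits $\nu$ and $\Psi$ satisfy $\int\Psi^2\,d\nu=\max\Psi^2\ge T_P(y)^{-2}$. Every partial product of $\Psi$ is thus nonzero in $L^2(\nu)$, so the relations defining $t_n$ pass to the limit. The same conclusion follows.

Finally, $T_P(y)<q(\kappa)^{-P}$ by (2.7). Writing $y=\cosh s$, we also have $\log T_P(y)\le P^2s^2/2\le P^2(y-1)=2P^2/(\kappa-1)$. □

Because Theorem 3.1(i) holds for every starting point, it carries over to nonquadratic functions.

**Theorem 3.3** *Let $\phi$ be a strongly convex function with Lipschitz gradient on a real Hilbert space, and let $x^*$ be its minimizer. Suppose that*
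$$\nabla\phi(x)=B(x-x^*)+O\big(\|x-x^*\|^{1+\vartheta}\big)\qquad(x\to x^*)$$
*for some $\vartheta>0$ and some bounded self-adjoint operator $B$, with condition number $\kappa$. Let $\{\rho_n\}$ be the sequence constructed in Theorem 3.1(ii), and let*
$$x_{n+1}=x_n-\frac{\rho_n}2\,s_n\nabla\phi(x_n),$$
*where $s_n$ minimizes $s\mapsto\phi(x_n-s\nabla\phi(x_n))$. Then $\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le q(\kappa)$ for every $x_0$.*

*Proof* Put $e_n=x_n-x^*$ and $g_n=\nabla\phi(x_n)$. We may assume $g_n\ne0$ for all $n$. Let $\mu$ be the modulus of strong convexity and $L$ the Lipschitz constant of $\nabla\phi$. Then $\mu I\le B\le LI$ and $1/L\le s_n\le1/\mu$. Since $\rho_n\to2$, for large $n$ we have
$$\phi(x_{n+1})\le\phi(x_n-s_ng_n)+\frac L2\Big(\frac{\rho_n}2-1\Big)^2s_n^2\|g_n\|^2\le\phi(x_n)-\frac{\|g_n\|^2}{4L}.$$
Consequently $\|e_n\|=O(e^{-c_0n})$ for some $c_0>0$, and $\|e_k\|\le\sqrt{L/\mu}\,\|e_n\|$ whenever $k\ge n$ and $n$ is large.

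The equation $\langle\nabla\phi(x_n-s_ng_n),g_n\rangle=0$ gives
$$s_n=\frac{\|Be_n\|^2}{\langle B^2e_n,Be_n\rangle}+O(\|e_n\|^\vartheta).$$
Thus $\tilde e_n=B^{1/2}e_n$ satisfies (2.1) with an additive error $O(\|\tilde e_n\|^{1+\vartheta})$. The map in (2.1), extended by $0$ at the origin, is homogeneous of degree one and has a bounded derivative away from the origin. It is therefore globally Lipschitz, uniformly in $n$.

Consider a copy of $\mathcal L_j$, with $j\ge\kappa$, that starts at a large index $n$. Comparing with the unperturbed orbit of $\tilde e_n$ and applying Theorem 3.1(i) with $A=B^{1/2}$, we find
$$\|\tilde e_{n+n_j}\|\le\Big[\big(q(\kappa)+1/j\big)^{n_j}+M^{n_j}e^{-c_0\vartheta n}\Big]\|\tilde e_n\|,$$
where $M$ is independent of $n$ and $j$. Fix $\eta>0$. Since $n_j=o(n)$, the bracket is at most $(q(\kappa)+\eta)^{n_j}$ for all sufficiently late copies. Multiply these estimates, and use $\|e_k\|\le\sqrt{L/\mu}\,\|e_n\|$ within the last incomplete copy. This gives $\limsup\|e_n\|^{1/n}\le q(\kappa)+\eta$, and $\eta$ is arbitrary. □

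**Remark 3.4** The proof gives no useful bound on $M(\kappa,q')$, and the lists it produces are very long. It also relies on spectral components becoming exponentially small, so it does not cover arithmetic of fixed precision. Theorems 3.1 and 3.2 determine the best worst-case asymptotic factor of (1.4) on regular affine problems. They make no claim about rates for general convex sets $C$ and $Q$.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. He, S, Zhao, Z: Strong convergence of a relaxed CQ algorithm for the split feasibility problem. J. Inequal. Appl. **2013**, 197 (2013)
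5. Tang, J, Chang, SS: Strong convergence theorem of two-step iterative algorithm for split feasibility problems. J. Inequal. Appl. **2014**, 280 (2014)
6. Akaike, H: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1-16 (1959)
7. Pronzato, L, Wynn, HP, Zhigljavsky, AA: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. Math. Program. **107**, 409-438 (2006)
8. Young, D: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243-255 (1953)
9. Pronzato, L, Zhigljavsky, A: Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl. **50**, 597-617 (2011)
10. Kalousek, Z: Steepest descent method with random step lengths. Found. Comput. Math. **17**, 359-422 (2017)
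11. Altschuler, JM, Parrilo, PA: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790
12. Zhigljavsky, A, Pronzato, L, Bukina, E: An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. Optim. Lett. **7**, 1047-1059 (2013)
13. Raydan, M, Svaiter, BF: Relaxed steepest descent and Cauchy-Barzilai-Borwein method. Comput. Optim. Appl. **21**, 155-167 (2002)
14. van den Doel, K, Ascher, U: The chaotic nature of faster gradient descent methods. J. Sci. Comput. **51**, 560-581 (2012)
15. Gautschi, W: Orthogonal Polynomials: Computation and Approximation. Oxford University Press, Oxford (2004)
16. Meerkov, SM: Principle of vibrational control: theory and applications. IEEE Trans. Autom. Control **25**, 755-762 (1980)
17. Price, GR: Selection and covariance. Nature **227**, 520-521 (1970)
18. Glicksberg, IL: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170-174 (1952)
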